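# The worst-case error frontier of the projected multi-objective SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected multi-objective SVM (**PM**) maximizes one margin for each way of confusing two of $m$ classes. Its Pareto-optimal solutions trade these margins against each other. We ask whether the errors themselves have to be traded. Suppose that each class lies in a ball of radius $R$ and that the convex hulls of classes $p$ and $q$ are at distance at least $\Delta^{pq}$. Put $D^{pq}=(R/\Delta^{pq})^2$. We count expected leave-one-out errors, in the worst case over such data sets of any size and dimension.

From the Pareto set of **PM** we construct a randomized classifier which, for all $p\ne q$ at once, assigns at most $(1+o(1))D^{pq}$ objects of class $p$ to class $q$, as $\min D^{pq}/\ln m\to\infty$. No learner with finite worst-case counts can bring any of them below $\lfloor D^{pq}\rfloor$. To first order, the worst-case error frontier is therefore a single point. For every fixed cost matrix, we also find the minimax cost to first order as the $D^{pq}$ grow proportionally. When costs depend only on the true class, it is attained by voting with a uniformly random Pareto-optimal solution. The results extend to soft margins with quadratic slack.

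*Keywords:* Multiple objective programming, Support vector machine, Confusion matrix, Leave-one-out error, Minimax cost

## 1. Introduction

A classifier with $m$ classes can make $m(m-1)$ kinds of mistake, and their consequences are rarely equal. Confusing two similar diseases may be tolerable when confusing either of them with good health is not. A user then needs a guarantee for each entry of the confusion matrix.

Multi-objective SVMs approach this need through margins. For two classes, Carrizosa and Martin-Barragan (2006) showed that the Pareto-optimal hyperplanes are parallel translates of the classical one. Liu et al. (2021) extended the idea to $m$ classes. Their method, **PM**, obtains its whole Pareto set from one quadratic program and classifies by pairwise voting. Their theory describes the attainable margins. It does not say which error guarantees are attainable, or how the Pareto set should be used to attain them.

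For two classes, radius–margin bounds connect margins to leave-one-out errors (Vapnik and Chapelle, 2000; Raginsky and Recht, 2026). Their order is optimal (Hanneke and Kontorovich, 2019), and Hanneke and Kontorovich (2026) prove a high-probability version for the homogeneous SVM. For several classes, Platt et al. (1999) bound the error on a class by a sum over all pairs containing it, with logarithmic factors. Monfrini and Guermeur (2008) bound the total leave-one-out error of an all-together machine by $m^2$ times a sum over all pairs. Machart and Ralaivola (2012) study the operator norm of the confusion matrix. None of these results bounds an entry through the margin of its own pair alone. There is a real obstacle: an object that loses one difficult comparison may be sent to a third class which is far from its own.

In this paper we determine, to first order, the best worst-case leave-one-out guarantees. Randomized learners are allowed, the dimension and sample size are unrestricted, and each pair of classes has a squared radius–margin ratio $D^{pq}$.

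First, one learner built on **PM** satisfies, for any chosen $\varepsilon\in(0,1)$,
$$\text{expected number of confusions of } p \text{ with } q\ \le\ \Big(\frac{\sqrt{D^{pq}}+2}{1-\varepsilon}\Big)^2+\frac{3\ln m}{\varepsilon^2}\qquad\text{for all }p\ne q.$$
No finite sacrifice in the other entries reduces the worst case of this entry below $\lfloor D^{pq}\rfloor$. Second, for a fixed cost matrix and proportionally growing $D^{pq}$, we give a formula for the first-order minimax cost and attain it with **PM**. Finally, we show what the original voting rule can and cannot achieve.

Section 2 recalls **PM** and defines the error criterion. Section 3 contains the new learner and the optimality theorems. Section 4 compares it with voting, and Section 5 concludes.

## 2. Multi-class classification and leave-one-out confusions

Let $G=\{1,\dots,m\}$ with $m\ge2$. A data set is a finite sequence $S=((x_i,y_i))_{i=1}^k$ in $\mathbb R^l\times G$. We write $I_p=\{i:y_i=p\}$, $r_+=\max(r,0)$, and $S^{-i}$ for $S$ without object $i$.

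The quadratic program of **PM** splits by pairs. After rescaling, the problem for $p\neq q$ is to find the affine function $g^{pq}$ minimizing
$$\|\nabla g\|^2+c^{pq}\sum_{i\in I_p}(1-g(x_i))_+^2+c^{qp}\sum_{i\in I_q}g(x_i)_+^2, \tag{1}$$
where the penalties $c^{pq},c^{qp}$ are positive. If both classes are present, the minimizer is unique: strict convexity fixes the gradient and the slacks, and some slack is positive, which fixes the intercept. If one or both classes are absent, we set $g^{pq}\equiv1$, $0$ or $1/2$ according as only $p$, only $q$ or neither is present. In all cases $g^{qp}=1-g^{pq}$.

By Corollary 3.4 of Liu et al. (2021), the Pareto-optimal solutions are indexed by positive numbers $\theta^{pq}$. Their discriminant functions are positive multiples of
$$2g^{pq}(x)-1+\frac{\theta^{qp}-\theta^{pq}}{\theta^{pq}+\theta^{qp}}.$$
Put $\lambda^{pq}=\theta^{qp}/(\theta^{pq}+\theta^{qp})$, the share of the margin given to class $p$. For $p<q$, the solution votes for $p$ if $g^{qp}(x)<\lambda^{pq}$, and for $q$ otherwise. The vector $\lambda=(\lambda^{pq})_{p<q}$ ranges over the whole open unit cube. The *Max Wins* rule selects the class with most votes and breaks ties by the smallest index.

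We summarize the Pareto set by the scores
$$s^{pq}(x)=\min\{1,\ g^{qp}(x)_+\}. \tag{2}$$
Thus $s^{pq}(x)$ is the fraction of the cube on which $p$ loses to $q$ at $x$, and $s^{pq}+s^{qp}=1$.

A *learner* is any map from a training set and a new object to a probability vector $\pi$ on $G$. Its leave-one-out confusions are
$$E^{pq}(S)=\sum_{i\in I_p}\pi_q(S^{-i},x_i),\qquad p\ne q.$$

We scale the objects so that $R=1$. Fix symmetric arrays $a^{pq}>0$ and $\sigma^{pq}\ge0$. Let $\mathcal S=\mathcal S(a,\sigma)$ consist of the data sets, of any size and dimension, with the following two properties.

- Each class lies in a ball of radius one. The centers may differ.
- For each $p\ne q$ there is an affine $f$ with $\|\nabla f\|\le a^{pq}$ and
$$L^{pq}(f):=\sum_{i\in I_p}(1-f(x_i))_+^2+\sum_{i\in I_q}f(x_i)_+^2\le(\sigma^{pq})^2.$$

This family is closed under deletion of objects. We define
$$D^{pq}=(a^{pq}+\sigma^{pq})^2,\qquad \bar E^{pq}=\sup_{S\in\mathcal S}E^{pq}(S).$$
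When $\sigma^{pq}=0$, the second property says that the two convex hulls are at distance at least $1/a^{pq}$, so $D^{pq}$ is the ratio in the abstract. The combination $(a+\sigma)^2$ is familiar from on-line linear regression (Cesa-Bianchi et al., 1996).

The function $H(u,v)=uv/(u+v)$, with $H(0,0)=0$, appears in both our upper and our lower bounds. For $u,v\ge0$ it satisfies
$$H(u,v)=\min_{s}\,[us^2+v(1-s)^2]\le\min(u,v). \tag{3}$$

**Property 2.1.** *A data set of orthonormal objects, $N_p$ in class $p$ and $N_q$ in class $q$, belongs to $\mathcal S$ whenever $H(N_p,N_q)\le D^{pq}$.*

*Proof.* Let $\tau=N_p/(N_p+N_q)$, $\zeta_i=\mathbf 1[y_i=p]-\tau$ and $\gamma=a^{pq}/\sqrt{D^{pq}}$. Then $\|\zeta\|^2=H(N_p,N_q)$. The function $f(x)=\tau+\gamma\sum_i\zeta_i\langle x_i,x\rangle$ has $\|\nabla f\|=\gamma\|\zeta\|\le a^{pq}$ and $L^{pq}(f)=(1-\gamma)^2\|\zeta\|^2\le(\sigma^{pq})^2$. Every other pair contains an absent class, so a constant function serves for it. □

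## 3. Reweighted projected multi-objective SVM

Our construction has two ingredients. The first bounds the leave-one-out scores of each pair. For $i\in I_p$, let $s_i^{pq}$ denote $s^{pq}(x_i)$ computed from $S^{-i}$.

**Lemma 3.1.** *Let $S\in\mathcal S$ and $p\ne q$. Write $a,\sigma,D$ for the parameters of this pair, and let $c^{pq}=c^{qp}=c$.*

*(1) If $c=a/(a+2\sigma)$, then*
$$\sum_{i\in I_p}(s_i^{pq})^2+\sum_{i\in I_q}(s_i^{qp})^2\le(\sqrt D+2)^2.$$

*(2) If $c=a/\sigma$, or $c=a^2$ when $\sigma=0$, then $\sum_{i\in I_p}s_i^{pq}\le D+3$.*

We prove the lemma in Appendix A.

The second ingredient turns scores into a prediction. A *cost matrix* $W$ is nonnegative with zero diagonal, and $W^{pq}$ is the cost of assigning a class $p$ object to class $q$. For $\eta\in\mathbb R_+^m$ put
$$B(\eta)=\min_{q}\sum_pW^{pq}\eta_p,\qquad |\eta|=\sum_p\eta_p.$$
We call a symmetric nonnegative array $A$ a *cover* of $W$ if
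$$B(\eta)\le\sum_{p<q}A^{pq}H(\eta_p,\eta_q)\qquad\text{for all }\eta\in\mathbb R_+^m.$$

**Lemma 3.2.** *(1) $W+W^T$ is a cover of $W$.*

*(2) If $A$ is a cover of $W$ and $s^{pq}+s^{qp}=1$ for all $p\neq q$, then some probability vector $\pi$ satisfies*
$$\sum_qW^{pq}\pi_q\le\sum_{q\ne p}A^{pq}(s^{pq})^2\qquad\text{for every }p\in G. \tag{4}$$

*Proof.* (1) For $\eta\ne0$, the minimum defining $B$ is at most the average with weights $\eta_q/|\eta|$. Hence
$$B(\eta)\le\sum_{p\ne q}W^{pq}\frac{\eta_p\eta_q}{|\eta|}\le\sum_{p\ne q}W^{pq}H(\eta_p,\eta_q).$$

(2) For every probability vector $\eta$, Eq. (3) gives
$$\sum_p\eta_p\sum_{q\ne p}A^{pq}(s^{pq})^2\ge\sum_{p<q}A^{pq}H(\eta_p,\eta_q)\ge B(\eta)=\min_\pi\sum_{p,q}\eta_pW^{pq}\pi_q.$$
The minimax theorem for matrix games yields one $\pi$ that works for every $\eta$. □

Eq. (4) is a linear feasibility problem in $m$ variables. For definiteness we always take its solution of least norm.

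We now let the costs adjust themselves: the cost of a confusion rises when it occurs more often than the squared scores of its own pair allow. This is an approachability strategy in the sense of Blackwell (1956). It uses the product update of Cesa-Bianchi et al. (2007) and random stopping as in Helmbold and Warmuth (1995).

Given $\varepsilon\in(0,1)$ and $k-1$ training objects, put $h=\lceil\varepsilon k\rceil$. The *reweighted* **PM**, or **RPM**, proceeds as follows.

- **Step 1.** Order the training objects uniformly at random. Compute the scores (2) from the first $k-h$ objects, with the penalties of Lemma 3.1(1).
- **Step 2.** Set $W^{pq}=1$ for $p\ne q$, and draw $t$ uniformly from $\{1,\dots,h\}$. For each of the next $t-1$ objects $(x,y)$ in turn, solve Eq. (4) with $A=W+W^T$ and $s=s(x)$. For all $p\ne q$, put
$$\ell^{pq}=\mathbf 1[y=p]\,\pi_q,\qquad z^{pq}=\mathbf 1[y=p]\,s^{pq}(x)^2+\mathbf 1[y=q]\,s^{qp}(x)^2,$$
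and multiply $W^{pq}$ by $1+\varepsilon(\ell^{pq}-z^{pq})$.
- **Step 3.** For a new object $x$, solve Eq. (4) with the final $W$, $A=W+W^T$ and $s=s(x)$. Draw the class from the solution $\pi$.

Training requires the quadratic program of **PM** once and fewer than $\varepsilon k$ instances of Eq. (4). When $\sigma=0$ all penalties equal one, so the margins need not be known.

**Theorem 3.3.** *(1) For all $p\ne q$, **RPM** satisfies*
$$\bar E^{pq}\le\Big(\frac{\sqrt{D^{pq}}+2}{1-\varepsilon}\Big)^2+\frac{3\ln m}{\varepsilon^2}. \tag{5}$$

*(2) Every learner whose worst-case confusions are all finite satisfies $\bar E^{pq}\ge\lfloor D^{pq}\rfloor$ for all $p\ne q$.*

*Proof.* (1) Let $S\in\mathcal S$ have $k$ objects. Order all of them at random, compute the scores from the first $k-h$, and apply the update of Step 2 to each of the remaining $h$. Denote the resulting quantities by $\ell_t^{pq},z_t^{pq}\in[0,1]$, for $t=1,\dots,h$.

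At an object of class $y$, Eq. (4) gives
$$\sum_{p\ne q}W^{pq}(\ell^{pq}-z^{pq})=\sum_qW^{yq}\pi_q-\sum_{q\ne y}(W^{yq}+W^{qy})(s^{yq})^2\le0.$$
The weights stay positive and their sum never increases, so each stays below $m^2$. For $\ell,z\in[0,1]$ we have
$$1+\varepsilon(\ell-z)\ge(1+\varepsilon\ell)(1-\varepsilon z)\ge(1+\varepsilon)^\ell(1-\varepsilon)^z.$$
Taking the logarithm of the final weight, we obtain
$$\ln(1+\varepsilon)\sum_t\ell_t^{pq}\le\ln\frac1{1-\varepsilon}\sum_tz_t^{pq}+2\ln m.$$
By concavity, $\ln\frac1{1-\varepsilon}=\ln(1+\frac{\varepsilon}{1-\varepsilon})\le\frac{\ln(1+\varepsilon)}{1-\varepsilon}$ and $\ln(1+\varepsilon)\ge\varepsilon\ln2$. Therefore
$$\sum_t\ell_t^{pq}\le\frac1{1-\varepsilon}\sum_tz_t^{pq}+\frac{3\ln m}{\varepsilon}. \tag{6}$$

The object in position $k-h+t$ is uniform in $S$. Given that it is object $i$, its predecessors are a uniformly ordered sample from $S^{-i}$. This is exactly what **RPM** uses when it is trained on $S^{-i}$ and draws $t$. Thus
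$$\mathbb E\sum_t\ell_t^{pq}=\frac hk\,E^{pq}(S).$$

Next, condition on the unordered set formed by the first $k-h$ objects and the object in position $k-h+t$. This set belongs to $\mathcal S$, and the latter object is uniform in it. Lemma 3.1(1) gives
$$\mathbb E\,z_t^{pq}\le\frac{(\sqrt{D^{pq}}+2)^2}{k-h+1}.$$
Take expectations in Eq. (6) and multiply by $k/h$. Since $k-h+1\ge(1-\varepsilon)k$ and $k/h\le1/\varepsilon$, Eq. (5) follows.

(2) We use a counting argument of the one-inclusion type (Haussler et al., 1994). We may assume $d=\lfloor D^{pq}\rfloor\ge1$. Take orthonormal objects $e_1,\dots,e_N$ with $N>d$. Let $S_T$ give class $p$ to the indices in $T$ and class $q$ to the others. By Property 2.1 and Eq. (3), $S_T\in\mathcal S$ whenever $|T|\le d$.

If $|T|=d$ and $i\in T$, the learner receives the same input when $i$ is left out of $S_T$ as when it is left out of $S_{T\setminus\{i\}}$. Let $\phi_N$ be its probability of answering $q$, averaged over these pairs $(T,i)$. Averaging over the sets of size $d$, and then over those of size $d-1$, gives
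$$\bar E^{pq}\ge d\,\phi_N,\qquad \sum_{r\ne q}\bar E^{qr}\ge(N-d+1)(1-\phi_N).$$
The last sum is finite, so $\phi_N\to1$ as $N\to\infty$. Hence $\bar E^{pq}\ge d$. □

Let $D_{\min}=\min D^{pq}$ and suppose $D_{\min}/\ln m\to\infty$. With $\varepsilon=(\ln m/D_{\min})^{1/3}$, the two parts of the theorem agree within a factor $1+o(1)$, uniformly over the pairs. In this sense the Pareto frontier of finite worst-case confusions is the single point $(D^{pq})$. The proof of Eq. (5) uses no assumption on the classes other than $p$ and $q$, which may overlap arbitrarily.

The theorem has the following counterpart for independent samples.

**Corollary 3.4.** *Let $\sigma=0$, and let $\mathcal P$ be the family of distributions, in any dimension, whose finite samples lie in $\mathcal S$ almost surely. Train on $n$ independent objects, and let $\hat y$ be the prediction for a new independent object $(x,y)$.*

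*(1) For **RPM** and every distribution in $\mathcal P$, $(n+1)\Pr(y=p,\hat y=q)$ is at most the right side of Eq. (5).*

*(2) Every learner whose error probability tends to zero uniformly over $\mathcal P$ satisfies*
$$\liminf_{n\to\infty}\ n\,\sup_{\mathcal P}\Pr(y=p,\hat y=q)\ge\lfloor D^{pq}\rfloor/\mathrm e.$$

*Proof.* (1) By exchangeability, $(n+1)\Pr(y=p,\hat y=q)$ is the expectation of $E^{pq}$ on a sample of size $n+1$.

(2) Use $S_T$ as above, with $N=n^2$ and $T$ uniform among the sets of size $d$. Give mass $1/n$ to each object of $T$, and spread the remaining mass evenly over the other objects. This distribution is in $\mathcal P$, because repeated objects do not matter when $\sigma=0$.

Given the sample, let $U\le d$ be the number of unseen objects of $T$. Let $\psi$ be the probability of not answering $q$, averaged over all unseen objects. The unseen part of $T$ is a uniform subset of the unseen objects. Hence
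$$\Pr(y=q,\hat y\ne q)\ge(1-o(1))\,\mathbb E\psi,\qquad n\Pr(y=p,\hat y=q)\ge\mathbb E[U(1-\psi)].$$
The first inequality forces $\mathbb E\psi\to0$. Since $\mathbb EU=d(1-1/n)^n$, the second proves the claim. □

We turn to a user with a known cost matrix $W$. The best available guarantee is
$$M(a,\sigma)=\inf_{\text{learners}}\ \sup_{S\in\mathcal S(a,\sigma)}\ \sum_{p\ne q}W^{pq}E^{pq}(S).$$
Define
$$V(D)=\sup\Big\{\sum_jB(\eta^j)\ :\ \sum_jH(\eta_p^j,\eta_q^j)\le D^{pq}\ \text{ for all }p<q\Big\}, \tag{7}$$
where the supremum is over finite lists $\eta^1,\dots,\eta^J\in\mathbb R_+^m$.

**Theorem 3.5.** *Fix $m$, a cost matrix $W$, and the arrays $a,\sigma$.*

*(1) $V(D)$ is the minimum of $\sum_{p<q}A^{pq}D^{pq}$ over the covers $A$ of $W$.*

*(2) Train **PM** on the whole training set with the penalties of Lemma 3.1(1), and predict by Eq. (4) with a cover $A$. The leave-one-out cost on every $S\in\mathcal S$ is at most $\sum_{p<q}A^{pq}(\sqrt{D^{pq}}+2)^2$.*

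*(3) $\displaystyle\lim_{\mu\to\infty}M(\mu a,\mu\sigma)/\mu^2=V(D)$. The learner in (2), with a minimizing cover, attains this limit.*

*Proof.* (1) Write $\langle A,D\rangle=\sum_{p<q}A^{pq}D^{pq}$. Every cover satisfies $V(D')\le\langle A,D'\rangle$ for all $D'\ge0$. By Lemma 3.2(1), $V$ is therefore finite, with $V(0)=0$. Scaling and joining lists shows that $V$ is positively homogeneous and superadditive, hence concave.

Let $A$ be a supergradient of $V$ at the positive point $D$. The supergradient inequality at $0$ and at $2D$ gives $V(D)=\langle A,D\rangle$. Thus $0\le V(D')\le\langle A,D'\rangle$ for every $D'\ge0$, and so $A\ge0$. For $D'^{pq}=H(\eta_p,\eta_q)$ we have $B(\eta)\le V(D')$, which shows that $A$ is a cover.

(2) Sum Eq. (4), with $p=y_i$, over the omitted objects $i$, and apply Lemma 3.1(1) to each pair.

(3) Parts (1) and (2) give the upper bound. For the lower bound, take a feasible list in Eq. (7). We shrink and perturb it, changing its value arbitrarily little, so that all its entries are positive and, for some $\kappa\in(0,1)$,
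$$\sum_jH(\eta_p^j,\eta_q^j)<(1-\kappa^2)D^{pq}\qquad\text{for all }p<q. \tag{8}$$

For each $j$, form a block of $\lceil\mu^2|\eta^j|\rceil$ unit vectors
$$x_i=\kappa v_j+\sqrt{1-\kappa^2}\,e_i,$$
where all the $v_j$ and $e_i$ are orthonormal. Draw the classes independently, with probabilities $\eta^j/|\eta^j|$ in block $j$. The class of an omitted object is independent of the learner's input. Every learner therefore has expected cost at least $\mu^2\sum_jB(\eta^j)$.

We check that this random data set lies in $\mathcal S(\mu a,\mu\sigma)$ with probability tending to one. Fix $p\ne q$, and put $\tau_j=\eta_p^j/(\eta_p^j+\eta_q^j)$ and $\gamma=a^{pq}/\sqrt{D^{pq}}$. For $i\in I_p\cup I_q$ in block $j$, let $\zeta_i=\mathbf 1[y_i=p]-\tau_j$. For other $i$, let $\zeta_i=0$. The function
$$f(x)=\sum_j\frac{\tau_j}{\kappa}\langle v_j,x\rangle+\frac{\gamma}{\sqrt{1-\kappa^2}}\sum_i\zeta_i\langle e_i,x\rangle$$
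has $f(x_i)=\tau_j+\gamma\zeta_i$. Hence
$$L^{pq}(f)=(1-\gamma)^2\|\zeta\|^2,\qquad\|\nabla f\|^2\le\frac J{\kappa^2}+\frac{\gamma^2\|\zeta\|^2}{1-\kappa^2}.$$
By the law of large numbers, $\|\zeta\|^2/\mu^2\to\sum_jH(\eta_p^j,\eta_q^j)$ in probability. By Eq. (8), with probability tending to one we have $L^{pq}(f)\le(\mu\sigma^{pq})^2$ and $\|\nabla f\|\le\mu a^{pq}$ for all pairs.

The cost is always $O(\mu^2)$, so the exceptional event contributes $o(\mu^2)$, uniformly over learners. Thus $M(\mu a,\mu\sigma)\ge\mu^2\sum_jB(\eta^j)-o(\mu^2)$. Taking the supremum over lists finishes the proof. □

For many common costs, including ordinal ones, the value is explicit.

**Corollary 3.6.** *If $W^{pq}=u_p\,\rho(p,q)$, where $u_p>0$ and $\rho$ is a metric on $G$, then $V(D)=\sum_{p\ne q}W^{pq}D^{pq}$.*

*Proof.* The cover $W+W^T$ gives the upper bound. For each $p<q$, take the vector whose only nonzero entries are $\eta_p=D^{pq}(u_p+u_q)/u_p$ and $\eta_q=D^{pq}(u_p+u_q)/u_q$. It has $H(\eta_p,\eta_q)=D^{pq}$ and contributes nothing to the other constraints in Eq. (7). By the triangle inequality,
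$$B(\eta)=D^{pq}(u_p+u_q)\min_r[\rho(p,r)+\rho(q,r)]=(W^{pq}+W^{qp})D^{pq}.\qquad\square$$

In general $V$ is not linear. Let $m=3$ and $W^{12}=W^{23}=W^{31}=1$, with all other costs zero. Then $B(\eta)=\min_r\eta_r\le2H(\eta_p,\eta_q)$ for each pair, with equality on constant vectors. Hence $V(D)=2\min D^{pq}$, and only the best separated pair matters.

## 4. Comparison with Max Wins

We now examine the original voting rule. Throughout this section, the penalties and the distribution of $\lambda$ are chosen before the data are seen. They may depend on $a$, $\sigma$ and the costs.

**Theorem 4.1.** *(1) Use the penalties of Lemma 3.1(2) and draw $\lambda$ uniformly. Then, for every $S\in\mathcal S$ and $p\in G$, Max Wins satisfies*
$$\sum_{q\ne p}E^{pq}(S)\le\sum_{q\ne p}(D^{pq}+3).$$

*(2) For any penalties, any fixed $\lambda$ and any pair with $D^{pq}>2$, Max Wins satisfies*
$$\frac1{\bar E^{pq}}+\frac1{\bar E^{qp}}\le\frac1{D^{pq}-2}.$$
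*In particular, one of the two confusions is at least $2D^{pq}-4$.*

*(3) Let $m=3$, $\sigma=0$, $D^{12}=D^{13}=8$ and $D^{23}=4n+2$, where $n\ge1$ is an integer. For any penalties and any distribution of $\lambda$, Max Wins has $\bar E^{21}\ge n+1$.*

*Proof.* (1) A class that wins all its comparisons is selected. An omitted object $i\in I_p$ is therefore misclassified with probability at most $\sum_{q\ne p}s_i^{pq}$. Apply Lemma 3.1(2).

(2) Train on $n_p,n_q\ge1$ orthonormal objects of classes $p$ and $q$. On a new orthogonal object, $g^{pq}$ equals its intercept $b$. The stationarity conditions of Eq. (1) give
$$\frac{1-b}{b}=\frac{(1+1/c^{pq})\,n_q}{(1+1/c^{qp})\,n_p}.$$
Absent classes lose to both $p$ and $q$. So there is a constant $\tau>0$ such that the answer is $q$ when $n_q>\tau n_p$, and $p$ when $n_q<\tau n_p$. Exchanging the two classes if necessary, assume $\tau\ge1$.

Write $D=D^{pq}$. Take $N_p=\lfloor D(1+\tau)/\tau\rfloor$ and $N_q=\lfloor\tau N_p\rfloor$ orthonormal objects. Both numbers are at least two. Since $N_q>\tau(N_p-1)$ and $N_q-1<\tau N_p$, every omitted object is assigned to the other class. Moreover,
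$$D-2\le\frac{\tau(N_p-1)}{1+\tau}\le H(N_p,N_q)\le\frac{\tau N_p}{1+\tau}\le D.$$
By Property 2.1 this data set lies in $\mathcal S$. It has $E^{pq}=N_p$ and $E^{qp}=N_q$, which proves the claim.

(3) Let $v_1,v_2,e_1,\dots,e_{2n+1}$ be orthonormal, and define the classes as follows.

- Class 1 consists of $N$ copies of $w=(v_1+v_2)/\sqrt8$.
- Class 2 consists of $(v_1+e_i)/\sqrt2$ for $i\le n+1$ and $(-v_1+e_i)/\sqrt2$ for $i>n+1$.
- Class 3 consists of $N$ copies of the origin.

The functions $\sqrt8\langle v_2,x\rangle$ and $\sqrt2\sum_i\langle e_i,x\rangle$ show that this data set lies in $\mathcal S$.

Omit $x=(v_1+e_i)/\sqrt2$, with $i\le n+1$. The problem for classes 2 and 3 is now invariant under $v_1\mapsto-v_1$ and under $e_i\mapsto-e_i$. Uniqueness gives $g^{23}(x)=g^{23}(0)$. Its optimal value is at most $4n+2$, so $g^{23}(0)_+\to0$ as $N\to\infty$.

For classes 1 and 3, the gradient is parallel to $w$. Since $\langle w,x\rangle=\|w\|^2$, we have $g^{13}(x)=g^{13}(w)$. The optimal value is at most $8$, so $(1-g^{13}(w))_+\to0$.

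Thus, for each $\lambda$ and all large $N$, class 3 beats class 2 and class 1 beats class 3. Whatever the remaining vote is, Max Wins selects class 1. Dominated convergence gives $\bar E^{21}\ge n+1$. □

By part (1), Theorem 3.5 and Corollary 3.6, a uniformly random Pareto-optimal solution is asymptotically minimax for all positive costs of the form $W^{pq}=u_p$, without being told the costs. For two classes, the same penalties give $\bar E^{pq}\le(D+3)/\lambda^{pq}$ for fixed $\lambda$, because an error requires $s_i^{pq}\ge\lambda^{pq}$. Together with part (2), this shows that fixed solutions trace the hyperbola $1/\bar E^{12}+1/\bar E^{21}=1/D$ to first order. The random solution reaches $(D,D)$, which dominates the whole curve.

Part (3) shows why the voting rule must be replaced to control individual entries. In that example Eq. (5) with $\varepsilon=1/3$ gives $\bar E^{21}<83$ for **RPM**, for every $n$.

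## 5. Conclusions

The margins of **PM** conflict, but the corresponding worst-case leave-one-out errors do not, to first order, once the ratios $D^{pq}$ are large compared with $\ln m$. The Pareto set contains enough information to attain the optimal constant in every entry at once. It also yields the asymptotic minimax cost for each fixed cost matrix.

These are worst-case results, and the lower bounds use data of unrestricted dimension. On a particular data set, choosing among Pareto-optimal solutions may still be useful, and Theorem 4.1 does not cover choices of $\lambda$ made from the data. We do not know whether the term $\ln m$ in Eq. (5) is necessary. For independent samples, Corollary 3.4 determines the leading constant only within a factor $\mathrm e$.

## Appendix A. Proof of Lemma 3.1

Without an intercept, the effect of deleting an object is bounded by its dual variable (Jaakkola and Haussler, 1999; Zhang, 2003). We show that the free intercept of **PM** adds at most two to the total over a class. As in the span bound of Vapnik and Chapelle (2000), we compare an object with a combination of other support vectors.

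Put $\nu=1/c$ and $g=g^{pq}$. For $j\in I_p$, let $\chi_j=1$ and $r_j=1-g(x_j)$. For $j\in I_q$, let $\chi_j=-1$ and $r_j=g(x_j)$. Let $\alpha_j=(r_j)_+/\nu$. Optimality in Eq. (1) is equivalent to
$$\langle\nabla g,\nabla\varphi\rangle=\sum_{j\in I_p\cup I_q}\alpha_j\chi_j\varphi(x_j)\qquad\text{for every affine }\varphi. \tag{A.1}$$
This identity also holds under our conventions for absent classes. We first prove
$$\sum_{i\in I_p}\big(s_i^{pq}-(1+\nu)\alpha_i\big)_+\le2. \tag{A.2}$$

If $|I_p|\le1$, the sum is at most one. If $|I_p|\ge2$ and $I_q$ is empty, it is zero. We may therefore assume that both classes remain present after one object of $I_p$ is deleted.

Let $T$ be the set of indices with a positive term in Eq. (A.2), and assume it is nonempty. If $\alpha_i=0$, then $g$ satisfies Eq. (A.1) for $S^{-i}$, so $s_i^{pq}=0$ by uniqueness. Thus $\alpha_i>0$ on $T$. For $i\in T$, put $\beta_i=\alpha_i/\sum_{j\in T}\alpha_j$, and let $\bar x=\sum_{i\in T}\beta_ix_i$.

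Fix $i\in T$. Use primes for the solution on $S^{-i}$, and let $\delta=g-g'$. Then $r_j'-r_j=\chi_j\delta(x_j)$. Subtracting the two instances of Eq. (A.1) with $\varphi=\delta$ gives
$$\|\nabla\delta\|^2=\alpha_i\delta(x_i)-\sum_{j\ne i}(\alpha_j'-\alpha_j)(r_j'-r_j).$$
Since $(u_+-v_+)(u-v)\ge(u_+-v_+)^2$, we obtain
$$\|\nabla\delta\|^2+\nu\sum_{j\ne i}(\alpha_j'-\alpha_j)^2\le\alpha_i\delta(x_i). \tag{A.3}$$
In particular, $\delta(x_i)\ge0$.

For $j\in T\setminus\{i\}$ we have $r_j=\nu\alpha_j$ and $r_j'\le\nu\alpha_j'$, so $\delta(x_j)\le\nu(\alpha_j'-\alpha_j)$. As $\delta$ is affine,
$$(1-\beta_i)\delta(x_i)\le\langle\nabla\delta,x_i-\bar x\rangle+\nu\sum_{j\in T\setminus\{i\}}\beta_j(\alpha_j'-\alpha_j).$$
The Cauchy–Schwarz inequality and Eq. (A.3) yield
$$(1-\beta_i)^2\delta(x_i)\le\alpha_i\Big(\|x_i-\bar x\|^2+\nu\sum_{j\in T\setminus\{i\}}\beta_j^2\Big).$$
Also $s_i^{pq}\le1-g'(x_i)=\nu\alpha_i+\delta(x_i)$. Writing $e_i$ for the unit vectors of $\mathbb R^T$, we get
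$$(1-\beta_i)^2s_i^{pq}\le\alpha_i\big(\|x_i-\bar x\|^2+\nu\|e_i-\beta\|^2\big). \tag{A.4}$$

Class $p$ lies in a unit ball, so $\sum_{i\in T}\beta_i\|x_i-\bar x\|^2\le1$. Likewise $\sum_{i\in T}\beta_i\|e_i-\beta\|^2\le1$. The right sides of Eq. (A.4) thus sum to at most $(1+\nu)\sum_{i\in T}\alpha_i$. Since $s_i^{pq}\le1$, the left sides sum to at least $\sum_{i\in T}s_i^{pq}-2$. This proves Eq. (A.2). The same argument applies to class $q$.

(1) Here $\nu=1+2\sigma/a$. Let $f$ be the function in the definition of $\mathcal S$. Taking $\varphi=f-g$ in Eq. (A.1) gives
$$\frac{a^2}4\ge\langle\nabla g,\nabla f-\nabla g\rangle\ge\nu\|\alpha\|^2-\sigma\|\alpha\|.$$
The positive root of $\nu X^2-\sigma X-a^2/4$ is $a/2$. Hence $(1+\nu)\|\alpha\|\le a+\sigma=\sqrt D$. The terms of Eq. (A.2), for both classes together, lie in $[0,1]$ and sum to at most four. Their Euclidean norm is therefore at most two, and the triangle inequality proves (1).

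(2) Taking $\varphi=g$ in Eq. (A.1) gives
$$\sum_{i\in I_p}\alpha_i=\|\nabla g\|^2+\nu\|\alpha\|^2.$$
The right side is the optimal value of Eq. (1), which is at most $a^2+\sigma^2/\nu$. By Eq. (A.2),
$$\sum_{i\in I_p}s_i^{pq}\le(1+\nu)\Big(a^2+\frac{\sigma^2}{\nu}\Big)+2.$$
This bound equals $D+2$ when $\nu=\sigma/a>0$, and $D+3$ when $\sigma=0$ and $\nu=1/a^2$. □
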